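\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\cD}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\Cop}{\mathfrak C_n}

\title[Coprime permutations]{On the number of coprime permutations and their Mallows partition function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A permutation $\sigma$ of $\{1,\dots,n\}$ is coprime if $\gcd(i,\sigma(i))=1$ for every $i$. Sah and Sawhney determined the number $C(n)$ of coprime permutations up to a factor $e^{o(n)}$. We prove that
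\[
C(n)\sim \cD\,\lceil n/2\rceil!^{\,2}\,\kappa^{-n}\prod_{2<p\le n}\Bigl(\frac{p-2}{p-1}\Bigr)^{2\lfloor n/p\rfloor},
\]
where $\kappa$ is the twin prime constant and $\cD\approx1.574$. The number $1/\cD$ is a Fredholm determinant of the kind conjectured by Pal, and established by Tripathi, for Mallows models. More generally, for every symmetric twice continuously differentiable cost, we find the asymptotics of the Mallows partition function restricted to coprime permutations. The relative error in this formula is $O(n^{-1/2+\epsilon})$ for every such cost and every $\epsilon>0$ if and only if the Riemann hypothesis holds.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Cop$ be the set of permutations $\sigma$ of $\{1,\dots,n\}$ with $\gcd(i,\sigma(i))=1$ for all $i$, and let $C(n)=|\Cop|$. These numbers were considered by Jackson~\cite{Jac} in 1977. Pomerance~\cite{Pom} proved that $n!/3.73^n<C(n)<n!/2.5^n$ for large $n$. Sah and Sawhney~\cite{SS}, settling a conjecture from~\cite{Pom}, then showed that
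\begin{equation}\label{eq:SS}
C(n)=n!\,\alpha^n e^{o(n)},\qquad
\alpha=\frac12\prod_{p>2}\frac{(p-1)^{2-2/p}}{p\,(p-2)^{1-2/p}} .
\end{equation}
Here and below $p$ denotes a prime. To our knowledge, no asymptotic formula for $C(n)$ itself was known. We obtain one by treating coprimality as the cost function of a Mallows model. We first recall what is known for the usual Mallows model.

\begin{assumption}\label{ass:cost}
The cost $c:[0,1]^2\to\mathbb R$ is symmetric and twice continuously differentiable.
\end{assumption}

The Mallows model with cost $c$ gives a permutation the weight $\prod_i\exp(-c(i/n,\sigma(i)/n))$. Let $L_n$ be the average of this weight over all $n!$ permutations. Mukherjee~\cite{Muk} proved that $L_n=e^{-n\Gamma_0+o(n)}$, where $\Gamma_0$ is the minimum of $\int(c+\log\xi)\,\xi$ over probability densities $\xi$ on $[0,1]^2$ with uniform marginals. The minimizer is called the Schr\"odinger bridge. It has the form
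\[
\rho(x,y)=\exp\bigl(-c(x,y)-a(x)-a(y)\bigr)
\]
with $a\in C^2[0,1]$, and $\Gamma_0=-2\int_0^1a$; see~\cite{RT,Pal}. Let $T$ be the integral operator on $L^2[0,1]$ with kernel $\rho$, and let $\lambda_0=1,\lambda_1,\lambda_2,\dots$ be its eigenvalues, where $\lambda_0$ belongs to the constants. The kernel $\rho-\min\rho$ is nonnegative with marginals $1-\min\rho$, so $|\lambda_\ell|\le1-\min\rho<1$ for $\ell\ge1$.

Under further conditions on $c$, which force $a(0)=a(1)$, Pal~\cite{Pal} conjectured that
\[
\lim_{n\to\infty}e^{n\Gamma_0}L_n=\prod_{\ell\ge1}(1-\lambda_\ell^2)^{-1/2}.
\]
Tripathi~\cite{Tri} proved this using McCullagh's formula~\cite{McC} for the permanent of a doubly stochastic matrix. Ottolini and Starr~\cite{OS} treated costs that are constant on blocks. Duan, Lyu and Powell~\cite{DLP} treated $C^1$ costs and contingency tables.

The estimate~\eqref{eq:SS} is the arithmetic counterpart of Mukherjee's theorem. We prove the counterpart of Pal's conjecture, for the partition function
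\[
Z_n(c):=\sum_{\sigma\in\Cop}\ \prod_{i=1}^n\exp\bigl(-c(i/n,\sigma(i)/n)\bigr).
\]
Note that $Z_n(0)=C(n)$.

\subsection{Setup and the main results}

Define
\[
\kappa:=\prod_{p>2}\Bigl(1-\frac1{(p-1)^2}\Bigr),\qquad
g(i):=\prod_{p\mid i,\ p>2}\frac{p-1}{p-2},\qquad
u_p(i):=p\one_{p\mid i}-1 .
\]
For an odd prime $p$, the kernel $1-u_p(i)u_p(j)/(p-1)^2$ on residues modulo $p$ has uniform marginals, and it vanishes exactly when $p$ divides both $i$ and $j$. It is the Schr\"odinger bridge for this one constraint. Taking the product over $p$, we get
\begin{equation}\label{eq:r}
r(i,j):=\prod_{p>2}\Bigl(1-\frac{u_p(i)u_p(j)}{(p-1)^2}\Bigr)
=\kappa\,g(i)g(j)\,\one\{\text{no odd prime divides both $i$ and $j$}\}.
\end{equation}
The nonzero eigenvalues of the factor at $p$ are $1$ and $-1/(p-1)$. The tensor product of all these kernels with $\rho$ therefore has the eigenvalues $\lambda_\ell\,\mu(d)/\varphi(d)$, where $d$ is odd and squarefree and $\mu,\varphi$ are the M\"obius and Euler functions. This leads to the inverse Fredholm determinant
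\[
\cD(c):=\prod_{\substack{d\text{ odd squarefree},\ \ell\ge0\\(d,\ell)\ne(1,0)}}
\Bigl(1-\frac{\lambda_\ell^2}{\varphi(d)^2}\Bigr)^{-1},
\qquad
\cD:=\cD(0)=\prod_{\substack{d>1\\ \text{odd squarefree}}}\Bigl(1-\frac1{\varphi(d)^2}\Bigr)^{-1}.
\]
Both products converge absolutely. Finally, put
\[
F_n:=\lceil n/2\rceil!^{\,2}\,\kappa^{-n}\prod_{i=1}^ng(i)^{-2}
=\lceil n/2\rceil!^{\,2}\,\kappa^{-n}\prod_{2<p\le n}\Bigl(\frac{p-2}{p-1}\Bigr)^{2\lfloor n/p\rfloor}.
\]

\begin{theorem}[The number of coprime permutations]\label{thm:count}
There is an absolute constant $\eta>0$ such that
\[
C(n)=\cD\,F_n\,\bigl(1+O(e^{-\eta\sqrt{\log n}})\bigr).
\]
\end{theorem}

This is the case $c=0$ of the next theorem. Let $\Theta\in[\frac12,1]$ be the supremum of the real parts of the zeros of the Riemann zeta function.

\begin{theorem}[Pal's formula on coprime permutations]\label{thm:main}
For $c$ satisfying Assumption~\ref{ass:cost}, define $\mathcal E_n(c)$ by
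\[
Z_n(c)=\cD(c)\,e^{a(1)-a(0)}\,e^{-n\Gamma_0}\,F_n\,\bigl(1+\mathcal E_n(c)\bigr).
\]
\begin{enumerate}[\upshape(i)]
\item We have $\mathcal E_n(c)=O_c(e^{-\eta\sqrt{\log n}})$, where $\eta>0$ is an absolute constant.
\item For every $\epsilon>0$ we have $\mathcal E_n(c)=O_{c,\epsilon}(n^{\Theta-1+\epsilon})$.
\item There is a symmetric $C^\infty$ cost $c$ such that $\mathcal E_n(c)$ is not $O(n^{\theta-1})$ for any $\theta<\Theta$.
\end{enumerate}
In particular, the Riemann hypothesis holds if and only if $\mathcal E_n(c)=O_{c,\epsilon}(n^{-1/2+\epsilon})$ for every $c$ satisfying Assumption~\ref{ass:cost} and every $\epsilon>0$.
\end{theorem}

\begin{remark}
Let $\nu\in\{0,1\}$ be the residue of $n$ modulo $2$. By Stirling's formula, Theorem~\ref{thm:count} identifies the factor $e^{o(n)}$ in~\eqref{eq:SS}:
\[
\frac{C(n)}{n!\,\alpha^n}\sim\cD\sqrt{\frac{\pi n}2}\,\Bigl(\frac n2\Bigr)^{\nu}\prod_{p>2}\Bigl(\frac{p-1}{p-2}\Bigr)^{2\{n/p\}},
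\]
where $\{\cdot\}$ is the fractional part. By Mertens' theorem the last product lies between $1$ and $O(\log^2n)$. It cannot be replaced by a constant times a power of $\log n$, because
\[
\frac{C(n+2)}{C(n)}\sim\Bigl(\frac{n}{2\kappa\,g(n+1)g(n+2)}\Bigr)^2
\]
and $g$ is unbounded on both parity classes.
\end{remark}

\begin{remark}
We do not know whether (iii) holds with $c=0$. Thus for $C(n)$ alone we show that the Riemann hypothesis gives the error $O(n^{-1/2+\epsilon})$, but we do not show the converse.
\end{remark}

The outline of the proof is that of~\cite{Tri}: rescale an almost doubly stochastic matrix, apply McCullagh's formula, and pass to the limit in the determinant. The reduction by parity is due to Pomerance~\cite{Pom}, and the local entropy problems behind~\eqref{eq:r} are the ones that produce the constant $\alpha$ of~\cite{SS}. The main difference from~\cite{Tri} is the effect of the rescaling on the permanent. For a smooth kernel it is a factor $1+O(1/n)$. Here it is the exponential of a M\"obius sum. We need the prime number theorem to show that this factor tends to $1$, and the zeros of $\zeta$ govern the rate.

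\section{Proof of Theorem~\ref{thm:main}}

We deduce the theorem from six statements, whose proofs occupy Section~\ref{sec:remaining}. The cost is fixed, $n$ is large, and implied constants may depend on $c$. We write $\tO(Y)$ for a quantity that is $O_\epsilon(n^\epsilon Y)$ for every $\epsilon>0$, uniformly in all other indices. We often use the divisor bound: if $q\le n^2$ has $\omega(q)$ distinct prime factors, then $C_0^{\omega(q)}=\tO(1)$ for fixed $C_0$, and $q$ has $\tO(1)$ divisors.

Let $V_1$ and $V_0$ be the sets of odd and even numbers in $\{1,\dots,n\}$, and set
\[
K(i,j):=r(i,j)\,\rho(i/n,j/n),\qquad
\Delta_n:=\sum_{i\in V_1}\sum_{j\in V_0}\bigl(K(i,j)-1\bigr).
\]
A \emph{block} is a matrix $R=(K(i,j)/m)_{i\in S,\,j\in S'}$ with $S\subset V_1$, $S'\subset V_0$ and $|S|=|S'|=m\ge n/2-1$. From now on, $m$ is an integer with $n/2-1\le m\le n/2$.

A \emph{line} of a matrix is a row or a column. The \emph{overlap} of two nonnegative vectors $x,y$ is $\sum_j\min(x_j,y_j)$. A nonnegative $m\times m$ matrix, depending on $n$, is \emph{spread} if there is $L=\tO(1)$, $L\ge2$, such that all entries are at most $L/m$, and any two rows, as well as any two columns, have overlap at least $1/L$.

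\begin{lemma}[Blocks are almost doubly stochastic]\label{lem:block}
For $i,j\le n$ and $\nu\in\{0,1\}$,
\[
K(i,j)=\tO(1),\qquad \sum_{j'\in V_\nu}\bigl(K(i,j')-1\bigr)=\tO(1).
\]
Every block is spread, and its line sums are $1+\tO(1/n)$.
\end{lemma}

\begin{lemma}[Rescaling]\label{lem:scale}
Let $R$ be spread, with line sums $1+\tO(1/n)$. Then there is a spread doubly stochastic matrix $A$ such that $A_{ij}=R_{ij}(1+\tO(1/n))$ and
\[
\per R=\per A\cdot\exp\Bigl(\sum_{i,j}R_{ij}-m+\tO(1/n)\Bigr).
\]
\end{lemma}

Let $J$ be the $m\times m$ matrix with all entries $1/m$. The next formula is McCullagh's~\cite{McC}. Divoux and Wang~\cite{DW} recently rederived it for entries $O(1/m)$ and a fixed spectral gap. Our entries are not $O(1/m)$ and we need a rate, so we include a direct proof under the hypotheses at hand.

\begin{proposition}[McCullagh's formula]\label{prop:per}
Let $A$ be spread and doubly stochastic, and let $B=A-J$. Then
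\[
\per A=\frac{m!}{m^m}\,\det(I-B^\top B)^{-1/2}\,\bigl(1+\tO(1/n)\bigr).
\]
\end{proposition}

\begin{proposition}[Limit of the determinant]\label{prop:det}
Let $A$ be obtained from a block by Lemma~\ref{lem:scale}, and let $B=A-J$. Then $\det(I-B^\top B)^{-1}=\cD(c)\,(1+\tO(1/n))$.
\end{proposition}

By Lemma~\ref{lem:block} we have $\Delta_n=\tO(n)$, and every block satisfies
\[
\sum_{i,j}R_{ij}-m=\frac1m\sum_{i\in S,\,j\in S'}\bigl(K(i,j)-1\bigr)=\frac{2\Delta_n}n+\tO(1/n).
\]
The four statements above therefore give
\begin{equation}\label{eq:block}
\per K_{S\times S'}=m!\,\cD(c)^{1/2}\exp\bigl(2\Delta_n/n+\tO(1/n)\bigr).
\end{equation}

Let $Y_n:=\sum_{\sigma\in\Cop}\prod_iK(i,\sigma(i))$. By~\eqref{eq:r}, the sum is unchanged if it runs over all permutations that send no even number to an even number. If $n=2m$, such a permutation exchanges $V_0$ and $V_1$. Since $K$ is symmetric, $Y_n=(\per K_{V_1\times V_0})^2$. If $n=2m+1$, such a permutation sends exactly one odd number to an odd number, and
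\[
Y_n=\sum_{i,j\in V_1}K(i,j)\,\per K_{(V_1\setminus\{i\})\times V_0}\,\per K_{(V_1\setminus\{j\})\times V_0}.
\]
Here $\sum_{i,j\in V_1}K(i,j)=(m+1)^2(1+\tO(1/n))$ by Lemma~\ref{lem:block}. In both cases~\eqref{eq:block} yields
\[
Y_n=\lceil n/2\rceil!^{\,2}\,\cD(c)\exp\bigl(4\Delta_n/n+\tO(1/n)\bigr).
\]
On the other hand, \eqref{eq:r} and the form of $\rho$ show that
\[
Z_n(c)=Y_n\,\kappa^{-n}\prod_{i=1}^n g(i)^{-2}e^{2a(i/n)}.
\]
The trapezoidal rule gives $2\sum_ia(i/n)=-n\Gamma_0+a(1)-a(0)+O(1/n)$. We arrive at
\begin{equation}\label{eq:key}
\log\bigl(1+\mathcal E_n(c)\bigr)=\frac{4\Delta_n}{n}+\tO(1/n).
\end{equation}

It remains to understand $\Delta_n$. For real $x,y\ge0$ and $X\ge1$, and a function $w$ on $[0,1]^2$, put
\[
E(x,y):=\sum_{\substack{i\le x\text{ odd}\\ j\le y\text{ even}}}\bigl(r(i,j)-1\bigr),\qquad
\Sigma_w(X):=\sum_{\substack{i\le X\text{ odd}\\ j\le X\text{ even}}}r(i,j)\,w(i/X,j/X),
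\]
and let $E^*(X):=\sup_{x,y\le X}|E(x,y)|$. Then
\begin{equation}\label{eq:split}
\Delta_n=E(n,n)+\Sigma_{\rho-1}(n).
\end{equation}

\begin{proposition}[Cancellation]\label{prop:cancel}
We have $E^*(n)\ll ne^{-\eta\sqrt{\log n}}$ for an absolute $\eta>0$, and $E^*(n)=\tO(n^\Theta)$. If $w\in C^2([0,1]^2)$ and both marginals of $w$ vanish, then $\Sigma_w(X)\ll_w1+E^*(X)$.
\end{proposition}

\begin{proposition}[Oscillation]\label{prop:omega}
There is a real $f\in C^\infty[0,1]$, with $\int_0^1f=0$ and $\max|f|<1$, such that $\Sigma_{f\otimes f}(n)$ is not $O(n^\theta)$ for any $\theta<\Theta$.
\end{proposition}

Parts (i) and (ii) follow from~\eqref{eq:key}, \eqref{eq:split} and Proposition~\ref{prop:cancel}. For (iii), consider the two costs $0$ and $-\log(1+f(x)f(y))$, whose bridges are $1$ and $1+f\otimes f$. Suppose that neither has the property in (iii). Then both have error $O(n^{\theta-1})$ for some $0<\theta<\Theta$, so both have $\Delta_n=O(n^\theta)$ by~\eqref{eq:key}. Subtracting the two instances of~\eqref{eq:split} gives $\Sigma_{f\otimes f}(n)=O(n^\theta)$, contrary to Proposition~\ref{prop:omega}. This proves Theorem~\ref{thm:main}.

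\section{Remaining proofs}\label{sec:remaining}

\subsection{Towards the proof of Lemma~\ref{lem:block}}

For $\nu\in\{0,1\}$ and $u\ge0$, let
\[
\delta_\nu(u):=\#\{1\le j\le u:\ j\equiv\nu\bmod2\}-u/2 .
\]
Then $|\delta_\nu(u)|\le\min(1,u)$, and for odd $k$,
\begin{equation}\label{eq:multiples}
\#\{1\le j\le x:\ j\equiv\nu\bmod 2,\ k\mid j\}=\frac x{2k}+\delta_\nu(x/k).
\end{equation}

\begin{lemma}\label{lem:mean}
Fix $C_0\ge1$ and let $1\le q\le n^2$ be an integer. Let $\Phi(j)=\prod_{p>2}(x_p+y_p\one_{p\mid j})$, where $|x_p|+|y_p|\le C_0$ for all $p$, and $|x_p-1|\le C_0/p^2$ and $|y_p|\le C_0/p$ for $p\nmid q$. If $S\subset V_\nu$, $|S|\ge n/2-1$ and $w\in C^1[0,1]$, then
\[
\frac1{|S|}\sum_{j\in S}\Phi(j)w(j/n)=\prod_{p>2}\Bigl(x_p+\frac{y_p}p\Bigr)\int_0^1w+\tO\bigl(\|w\|_{C^1}/n\bigr).
\]
\end{lemma}

\begin{proof}
Expand $\Phi(j)=\sum_{k\mid j}h(k)$, where $h$ is supported on odd squarefree numbers and $h(k)=\prod_{p\mid k}y_p\prod_{p\nmid 2k}x_p$. For $0<\epsilon<1$,
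\[
\sum_k|h(k)|k^{-\epsilon}=\prod_{p>2}\bigl(|x_p|+|y_p|p^{-\epsilon}\bigr)\ll_\epsilon C_0^{\omega(q)}=\tO(1).
\]
In particular $\Phi(j)=\tO(1)$ for $j\le n$, and $\sum_kh(k)/k=\prod_{p>2}(x_p+y_p/p)$ is $\tO(1)$. For $x\le n$ we have $|\delta_\nu(x/k)|\le(n/k)^\epsilon$, so~\eqref{eq:multiples} gives
\[
\sum_{j\in V_\nu,\ j\le x}\Phi(j)=\frac x2\sum_k\frac{h(k)}k+\tO(1).
\]
The lemma follows by partial summation, since $S$ omits $O(1)$ elements of $V_\nu$.
\end{proof}

Note that $x_p+y_p/p$ is the mean of the factor at $p$ over the residues $j$ modulo $p$.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
The bound $K(i,j)=\tO(1)$ follows from $g(i)\le2^{\omega(i)}$. The function $\Phi(j)=r(i,j)$ satisfies the hypotheses of Lemma~\ref{lem:mean} with $q=i$, and each of its factors has mean $1$. Taking $w=\rho(i/n,\cdot)$ gives the statements about sums.

To bound overlaps, fix $i,i'\le n$ and apply Lemma~\ref{lem:mean} to $\Phi(j)=\prod_{p\mid ii',\,p>2}(1-\one_{p\mid j})$ and $w=1$. The proportion of $j$ in $S$, or in $S'$, that share no odd prime with $ii'$ is at least $2^{-\omega(ii')}-\tO(1/n)$. For these $j$, both $K(i,j)$ and $K(i',j)$ are at least $\kappa\min\rho$. Hence every block is spread.
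\end{proof}

\subsection{Proof of Lemma~\ref{lem:scale}}

Write $\osc y=\max y-\min y$. If two probability vectors $\pi,\pi'$ have overlap at least $\delta$, then removing their common part gives Dobrushin's inequality
\begin{equation}\label{eq:dob}
\Bigl|\sum_j\pi_jy_j-\sum_j\pi'_jy_j\Bigr|\le(1-\delta)\osc y .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
We run Sinkhorn's iteration, which normalizes the rows and the columns in turn. After step $t\ge1$, one family of line sums is identically $1$. The other has mean $1$ and some oscillation $\epsilon_t$, where $\epsilon_1=\tO(1/n)$. Step $t+1$ multiplies the lines of the second family by factors $1+O(\epsilon_t)$, whose oscillation is at most $\epsilon_t/(1-\epsilon_t)^2$. The new line sums of the first family are weighted averages of these factors. As long as every entry is within a factor $2$ of its initial value, \eqref{eq:dob} gives
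\[
\epsilon_{t+1}\le\Bigl(1-\frac1{2L}\Bigr)\frac{\epsilon_t}{(1-\epsilon_t)^2}\le\Bigl(1-\frac1{3L}\Bigr)\epsilon_t .
\]
Since $3L\epsilon_1=\tO(1/n)$, induction shows that the entries never leave this range. The iteration thus converges to a spread doubly stochastic matrix $A_{ij}=R_{ij}e^{h_i+h'_j}$ with $h_i,h_j'=\tO(1/n)$. Now $\per R=\per A\cdot\exp(-\sum_ih_i-\sum_jh'_j)$, and
\[
\sum_{i,j}R_{ij}=\sum_{i,j}A_{ij}e^{-h_i-h'_j}=m-\sum_ih_i-\sum_jh'_j+\tO(1/n).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:per}}

We compare ratios of minors with an explicit approximate solution of the recursion that they satisfy. This idea is borrowed from the work of Liebenau and Wormald~\cite{LW} on graphs with given degrees.

By~\eqref{eq:dob}, the matrix $A^\top A=J+B^\top B$ shrinks oscillations by a factor $(1-1/L)^2$. An eigenvector of $B^\top B$ with nonzero eigenvalue is a nonconstant eigenvector of $A^\top A$. Therefore
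\begin{equation}\label{eq:gap}
\|B\|\le1-1/L .
\end{equation}
Put $s_0=1-m^{-4}$ and $k_0=\lceil L\log^2m\rceil=\tO(1)$. Fix $s\in[0,s_0]$; all estimates will be uniform in $s$. The matrix $A_s=J+sB$ is doubly stochastic and spread with the same $L$, and its entries are at least $m^{-5}$. Let
\[
M=\begin{pmatrix}0&A_s\\A_s^\top&0\end{pmatrix},
\]
indexed by the $2m$ lines of $A_s$. A set $U$ of lines is \emph{balanced} if it has as many rows as columns. For such $U$, let $z(U)>0$ be the permanent of $A_s$ with the lines of $U$ deleted. Expanding along a line $u\notin U$ gives
\begin{equation}\label{eq:laplace}
z(U)=\sum_{v\notin U}M_{uv}\,z(U\cup\{u,v\}),
\end{equation}
where $v$ runs over lines of the type opposite to $u$.

\smallskip
\noindent\emph{Step 1: an approximate solution.}
Let $\chi$ be $1$ on rows and $-1$ on columns, so that $M\chi=-\chi$. By~\eqref{eq:gap}, all eigenvalues of $I+M$ on $\chi^\perp$ are at least $1/L$. Let $G$ be the inverse of $I+M$ on $\chi^\perp$, extended by $G\chi=0$. Define the symmetric matrix
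\[
N:=MG=M+\frac{\chi\chi^\top}{2m}-MGM .
\]
Each row of $M$ has squared Euclidean norm at most $L/m$, and $\|G\|\le L$. Hence $N_{uv}=\tO(1/n)$. The vector $b_u:=\sum_vM_{uv}N_{uv}$ is orthogonal to $\chi$ by symmetry. So $\gamma:=-Gb=-b+Nb$ solves $(I+M)\gamma=-b$, and $\gamma_u=\tO(1/n)$. Set
\[
\psi(U):=\sum_{u\in U}\gamma_u+\sum_{\{u,v\}\subset U,\ u\ne v}N_{uv},\qquad z^*(U):=z(U)e^{-\psi(U)} .
\]

Let $U$ be balanced with $|U|\le2k_0$, and let $u\notin U$. For every line $v$ put
\[
D_{uv}:=\gamma_u+\gamma_v+N_{uv}+(N\one_U)_u+(N\one_U)_v=\tO(1/n).
\]
For the lines $v$ in~\eqref{eq:laplace}, this equals $\psi(U\cup\{u,v\})-\psi(U)$. Since $\one_U\perp\chi$, summing over all $v$ gives
\[
\sum_vM_{uv}D_{uv}=\bigl((I+M)\gamma+b+(I+M)N\one_U\bigr)_u=(M\one_U)_u .
\]
The right side is the mass $\sum_{v\in U}M_{uv}=\tO(1/n)$ that is missing from~\eqref{eq:laplace}. It follows that $\sum_{v\notin U}M_{uv}e^{D_{uv}}=1+\tO(n^{-2})$. Thus~\eqref{eq:laplace} becomes
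\begin{equation}\label{eq:average}
z^*(U)=\bigl(1+\tO(n^{-2})\bigr)\sum_{v\notin U}\pi^{U,u}_v\,z^*(U\cup\{u,v\}),
\end{equation}
where $\pi^{U,u}$ is a probability vector within $\ell^1$ distance $\tO(1/n)$ of row $u$ of $M$.

\smallskip
\noindent\emph{Step 2: contraction.}
For $1\le k\le k_0$, let $Q_k\ge1$ be the largest ratio $z^*(U)/z^*(U')$ over balanced sets $U=U_0\cup\{u\}$ and $U'=U_0\cup\{u'\}$ of size $2k$ that differ in one line. Apply~\eqref{eq:average} to $U$ along $u'$, and to $U'$ along $u$. We get two averages of the same numbers $y_v=z^*(U_0\cup\{u,u',v\})$. The two weight vectors have overlap at least $1/(2L)$, and $\max y\le Q_{k+1}\min y$ if $k<k_0$. By~\eqref{eq:dob},
\[
Q_k\le\bigl(1+\tO(n^{-2})\bigr)\Bigl(1+\Bigl(1-\frac1{2L}\Bigr)(Q_{k+1}-1)\Bigr),
\]
and so $Q_k-1\le\tO(n^{-2})+(1-\frac1{3L})(Q_{k+1}-1)$.

The same two expansions in~\eqref{eq:laplace} give $z(U)/z(U')\le Lm^4$, because all entries of $A_s$ lie in $[m^{-5},L/m]$. As $\psi=\tO(1/n)$ on these sets, $Q_{k_0}\le m^5$. Iterating,
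\[
Q_1-1\le\tO(n^{-2})+m^5e^{-(k_0-1)/(3L)}=\tO(n^{-2}).
\]
The values $z^*(\{i,j\})$, for a row $i$ and a column $j$, are all within a factor $Q_1^2$ of each other. Using~\eqref{eq:average} with $U=\emptyset$, we conclude that
\begin{equation}\label{eq:minor}
\frac{z(\{i,j\})}{z(\emptyset)}=1+\gamma_i+\gamma_j+N_{ij}+\tO(n^{-2}).
\end{equation}

\smallskip
\noindent\emph{Step 3: integration.}
Let $P(s)=(m^m/m!)\per A_s$ and $\Lambda(s)=\det(I-s^2B^\top B)^{-1/2}$. The line sums of $B$ vanish and $\sum_{i,j}|B_{ij}|\le2m$. So~\eqref{eq:minor} gives
\[
\frac{P'(s)}{P(s)}=\sum_{i,j}B_{ij}\frac{z(\{i,j\})}{z(\emptyset)}=\frac12\tr\Bigl(\frac{dM}{ds}N\Bigr)+\tO(1/n).
\]
A nonzero singular value $\varsigma$ of $B$ yields two eigenvectors of $dM/ds$, with eigenvalues $\pm\varsigma$. On them $N$ acts as $\pm s\varsigma/(1\pm s\varsigma)$. The main term is therefore $\sum_\varsigma s\varsigma^2/(1-s^2\varsigma^2)=\Lambda'(s)/\Lambda(s)$. Since $P(0)=\Lambda(0)=1$, we obtain $P(s)=\Lambda(s)(1+\tO(1/n))$ on $[0,s_0]$.

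Finally we pass from $s_0$ to $1$. By~\eqref{eq:gap}, $0\le\Lambda'/\Lambda\le mL$, so $\Lambda(s_0)=\Lambda(1)(1+O(m^{-2}))$. The polynomial $P$ has degree at most $m$, so Markov's inequality~\cite[\S5.1]{BE} gives $\|P'\|_\infty\le2m^2\|P\|_\infty$ on $[0,1]$. Hence $|P(s)-P(s_0)|\le2m^{-2}\|P\|_\infty$ for $s\in[s_0,1]$. This shows first that $\|P\|_\infty\le3\Lambda(1)$, and then that $P(1)=\Lambda(1)(1+\tO(1/n))$. \qed

\subsection{Proof of Proposition~\ref{prop:det}}

Let $\rho_k$ be the kernel of $T^k$. It is nonnegative and symmetric, with uniform marginals. The identity $\rho_{k+1}(x,y)=\int\rho(x,t)\rho_k(t,y)\,dt$ then shows that the $\rho_k$ are uniformly bounded in $C^1$. For $k\ge1$ define
\[
r_k(i,j):=\prod_{p>2}\Bigl(1+\frac{(-1)^ku_p(i)u_p(j)}{(p-1)^{k+1}}\Bigr),\qquad
K_k(i,j):=r_k(i,j)\,\rho_k(i/n,j/n),
\]
so that $K_1=K$. Lemma~\ref{lem:mean} applies, with an absolute $C_0$, to $j\mapsto r_1(i,j)r_k(j,i')$ with $q=ii'$, and to $j\mapsto r_{2k}(j,j)$ with $q=1$. Over the residues modulo $p$, the mean of $u_p$ is $0$ and the mean of $u_p^2$ is $p-1$. Consequently, uniformly in $k\ge1$ and $i,i'\le n$,
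\begin{align}
\frac1m\sum_{j\in S}K(i,j)K_k(j,i')&=K_{k+1}(i,i')+\tO(1/n),\label{eq:compose}\\
\frac1m\sum_{j\in S}K_{2k}(j,j)&=t_k+\tO(1/n),\label{eq:diag}
\end{align}
and the same holds for $S'$. Here
\[
t_k:=\tr T^{2k}\prod_{p>2}\bigl(1+(p-1)^{-2k}\bigr)=\sum_{d\text{ odd squarefree}}\ \sum_{\ell\ge0}\Bigl(\frac{\lambda_\ell}{\varphi(d)}\Bigr)^{2k}\le t_1<\infty .
\]

Let $R$ be the block, and let $L$ and $k_0$ be as in the previous subsection. The line sums of $R$ are $1+\tO(1/n)$. By~\eqref{eq:compose} and induction, for $k\le2k_0$ an alternating product of $k$ factors $R$ and $R^\top$ has entries $\frac1m(K_k(i,i')+\tO(k/n))$. By~\eqref{eq:diag}, $\tr(RR^\top)^k=t_k+\tO(1/n)$ for $k\le k_0$. This trace is a sum of nonnegative products of $2k$ entries, so replacing $R$ by $A$ multiplies it by $1+\tO(1/n)$. Thus
\[
\tr(B^\top B)^k=\tr(AA^\top)^k-1=t_k-1+\tO(1/n)\qquad(k\le k_0).
\]
Now compare the two series
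\[
-\log\det(I-B^\top B)=\sum_{k\ge1}\frac{\tr(B^\top B)^k}k,\qquad
\log\cD(c)=\sum_{k\ge1}\frac{t_k-1}k .
\]
The terms with $k>k_0$ contribute $O(1/n)$ to the first series by~\eqref{eq:gap}. They contribute $O(1/n)$ to the second because $t_k-1$ decays geometrically. The two series therefore differ by $\tO(1/n)$. \qed

\subsection{Towards the proof of Proposition~\ref{prop:cancel}}

The basic object is the sum
\[
W(x,y):=\sum_{d\ge1}\mu(d)\,\delta_1(x/d)\,\delta_0(y/d).
\]
Kaczorowski and Wiertelak~\cite{KW} related the similar sum $\sum_d\mu(d)\{x/d\}^2$ to the zeros of $\zeta$. We need bounds that are uniform in two variables. If $x\ge y>0$, then trivially
\begin{equation}\label{eq:trivial}
|W(x,y)|\le\int_0^\infty\min(1,x/v)\min(1,y/v)\,dv=y\bigl(2+\log(x/y)\bigr)\le2\sqrt{xy},
\end{equation}
and the last bound also holds when $y\ge x$.

\begin{lemma}\label{lem:W}
Let $W^*(n):=\sup_{0<x,y\le n}|W(x,y)|$. Then $W^*(n)\ll ne^{-2\eta\sqrt{\log n}}$ for an absolute $\eta>0$, and $W^*(n)=\tO(n^\Theta)$.
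\end{lemma}

\begin{proof}
Fix $x,y\le n$ and put $\Psi(v)=\delta_1(x/v)\delta_0(y/v)$. Then $|\Psi(v)|\le\min(1,n/v)^2$, and the variation of $\Psi$ on $[D,2D]$ is $O(\min(n/D,n^2/D^2))$.

The prime number theorem gives $\sum_{d\le v}\mu(d)\ll v\exp(-\eta_0\sqrt{\log v})$ for some $\eta_0>0$; see~\cite[\S6.2]{MV}. Let $Y=e^{2\eta\sqrt{\log n}}$. If $\eta$ is small, this sum is $O(v/Y^2)$ for all $v\ge n/Y$. The terms $d\le n/Y$ contribute at most $n/Y$ to $W(x,y)$. By partial summation, the remaining terms contribute
\[
\ll\frac n{Y^3}+\frac1{Y^2}\sum_{D=2^kn/Y,\ k\ge0}\min(n,n^2/D)\ll\frac{n\log Y}{Y^2}.
\]
This proves the first bound, and also the second when $\Theta=1$.

Suppose now that $\Theta<\theta<1$. We use Littlewood's estimate: for every $\epsilon>0$, $1/\zeta(s)\ll(1+|s|)^\epsilon$ uniformly for $\re s\ge\theta$. See~\cite[\S14.2]{Tit}, where it is stated for $\Theta=\frac12$; the proof works for any zero-free half-plane.

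We first smooth $\Psi$. If $0\le\tau\le n^{-2}$, the interval $(x,xe^\tau]$ has length at most $2/n$, so it contains at most one integer. Unless $d$ divides that integer, $|\delta_\nu(xe^\tau/d)-\delta_\nu(x/d)|\le1/(nd)$. The same holds for $y$. The divisor bound now gives $W(xe^\tau,ye^\tau)=W(x,y)+\tO(1)$.

Fix a smooth probability density $\varpi$ supported in $(0,1)$, and let $\Omega(s)=\int\varpi(\tau)e^{s\tau}\,d\tau$. The Mellin transform $\widetilde\Psi(s)=\int_0^\infty\Psi(v)v^{s-1}\,dv$ is holomorphic in $0<\re s<2$ and bounded on closed substrips. The continuous function $v\mapsto\int\varpi(\tau)\Psi(ve^{-\tau/n^2})\,d\tau$ has Mellin transform $\widetilde\Psi(s)\Omega(s/n^2)$, which decays rapidly on vertical lines. Invert it on $\re s=\frac32$, sum against $\mu(d)$, and move the contour. This gives
\begin{equation}\label{eq:contour}
W(x,y)=\frac1{2\pi}\int_{\mathbb R}\frac{\widetilde\Psi(s)\,\Omega(s/n^2)}{\zeta(s)}\,dt+\tO(1),\qquad s=\theta+\ii t .
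\end{equation}

For $0<\tau\le1$, Plancherel's theorem and $|\delta_\nu|\le1$ yield
\begin{align*}
\int_{\mathbb R}|\widetilde\Psi(s)|^2|e^{s\tau}-1|^2\,dt
&=2\pi\int_0^\infty|\Psi(ve^{-\tau})-\Psi(v)|^2v^{2\theta-1}\,dv\\
&\ll n^{2\theta}\max_\nu\int_0^\infty|\delta_\nu(ue^\tau)-\delta_\nu(u)|^2u^{-2\theta-1}\,du .
\end{align*}
We claim that the last integral is $O(\tau)$. For $u<\frac13$ the difference is at most $u\tau$, which suffices since $\theta<1$. For $u\ge\frac13$ its square is at most twice the variation of $\delta_\nu$ on $(u,ue^\tau]$. By Fubini's theorem this range contributes $\ll\tau\int_{1/3}^\infty u^{-2\theta}\,|d\delta_\nu|(u)\ll\tau$, since $\theta>\frac12$.

When $1/\tau\le|t|\le2/\tau$ we have $|e^{s\tau}-1|\ge\sin1$. The Cauchy--Schwarz inequality therefore gives
\[
\int_{1/\tau\le|t|\le2/\tau}|\widetilde\Psi(s)|\,dt\ll n^\theta .
\]
Also $\widetilde\Psi(s)\ll n^\theta$ for $|t|\le1$, and $\Omega(s/n^2)\ll(1+|t|/n^2)^{-2}$. Summing over dyadic ranges of $t$ in~\eqref{eq:contour} gives $W(x,y)=\tO(n^\theta)$. Since $\theta>\Theta$ was arbitrary, the lemma follows.
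\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cancel}]
Multiplying out each factor in~\eqref{eq:r}, we get
\[
r(i,j)=\kappa\prod_{p>2}\Bigl(1+\frac{\one_{p\mid i}+\one_{p\mid j}-p\one_{p\mid i}\one_{p\mid j}}{p-2}\Bigr)=:\sum_{k\mid i,\ l\mid j}b(k,l).
\]
Here $b$ is symmetric and supported on pairs of odd squarefree numbers, and $\sum|b(k,l)|/(kl)$ is finite. Checking one prime at a time shows that $\sum_kb(k,l)/k=\one_{l=1}$. Hence, by~\eqref{eq:multiples},
\begin{align*}
E(x,y)&=\sum_{k,l}b(k,l)\Bigl(\frac x{2k}+\delta_1(x/k)\Bigr)\Bigl(\frac y{2l}+\delta_0(y/l)\Bigr)-\Bigl(\frac x2+\delta_1(x)\Bigr)\Bigl(\frac y2+\delta_0(y)\Bigr)\\
&=\sum_{k,l}b(k,l)\,\delta_1(x/k)\,\delta_0(y/l)-\delta_1(x)\delta_0(y).
\end{align*}
For $\re s,\re s'>1$ we have $\sum b(k,l)k^{-s}l^{-s'}=H(s,s')/\zeta(s+s')$, where
\begin{equation}\label{eq:H}
H(s,s'):=\frac\kappa{1-2^{-s-s'}}\prod_{p>2}\Bigl(1+\frac{p^{-s}+p^{-s'}-2p^{-s-s'}}{(p-2)(1-p^{-s-s'})}\Bigr)=:\sum_{k,l}\frac{\beta(k,l)}{k^sl^{s'}} .
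\end{equation}
The product and the series in~\eqref{eq:H} converge absolutely whenever $\re s,\re s'>0$. Since $b(k,l)=\sum_{d\mid k,\,d\mid l}\mu(d)\beta(k/d,l/d)$, we obtain
\[
E(x,y)=\sum_{k,l}\beta(k,l)\,W(x/k,y/l)+O(1).
\]
For $x,y\le n$ and $0<\epsilon<1$, \eqref{eq:trivial} gives $|W(x/k,y/l)|\le W^*(n)^{1-\epsilon}(2n/\sqrt{kl})^\epsilon$. Thus
\[
E^*(n)\ll_\epsilon1+n^\epsilon\,W^*(n)^{1-\epsilon}.
\]
Both bounds on $E^*(n)$ now follow from Lemma~\ref{lem:W}: take $\epsilon=\frac12$ for the first and $\epsilon$ small for the second.

For the last assertion, integration by parts in each variable shows that every finite signed measure $\xi$ on $[0,1]^2$ satisfies
\[
\Bigl|\int w\,d\xi\Bigr|\ll\|w\|_{C^2}\sup_{x,y}\bigl|\xi([0,x]\times[0,y])\bigr| .
\]
Write $r=(r-1)+1$ in $\Sigma_w(X)$. The first part is $O_w(E^*(X))$ by this inequality. Let $\xi_\nu$ be the counting measure on $\{j/X:\ 1\le j\le X,\ j\equiv\nu\bmod2\}$ minus $X/2$ times Lebesgue measure. Since the marginals of $w$ vanish, the second part equals $\int w\,d(\xi_1\otimes\xi_0)$. This is $O_w(1)$, because $\xi_\nu([0,x])=\delta_\nu(xX)$.
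\end{proof}

\subsection{Proof of Proposition~\ref{prop:omega}}

Let $\mathcal F$ be the Fr\'echet space of real $C^\infty$ functions on $\mathbb R$ that are supported in $[0,1]$ and have integral $0$. For $f\in\mathcal F$, the Mellin transform $\tilde f$ is entire, decays rapidly in vertical strips, and vanishes at $1$. So $\tilde f\zeta$ is also entire and decays rapidly in vertical strips. For $\re z>0$ and $f,f_1\in\mathcal F$, define
\[
G_z(f,f_1):=\frac1{4\pi}\int_{\mathbb R}\tilde f(s)\zeta(s)\,\tilde f_1(s')\zeta(s')\,\bigl(2^{-s}+2^{-s'}-2^{1-z}\bigr)H(s,s')\,dt,
\]
where $s=z/2+\ii t$ and $s'=z/2-\ii t$. This is a continuous symmetric bilinear form on $\mathcal F$, and it is holomorphic in $z$.

Let $\re z>2$. Mellin inversion gives
\[
\int_1^\infty f(i/X)f(j/X)X^{-z-1}\,dX=\frac1{2\pi}\int_{\mathbb R}\tilde f(s)\tilde f(s')\,i^{-s}j^{-s'}\,dt,
\]
and the divisor expansion of $r$ gives
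\[
\sum_{i\text{ odd},\ j\text{ even}}\frac{r(i,j)}{i^sj^{s'}}=(1-2^{-s})\,2^{-s'}\,\frac{\zeta(s)\zeta(s')H(s,s')}{\zeta(z)} .
\]
Multiply the first identity by $r(i,j)$, sum, and average over $t\mapsto\pm t$. We get
\begin{equation}\label{eq:mellin}
\zeta(z)\int_1^\infty\Sigma_{f\otimes f}(X)\,X^{-z-1}\,dX=G_z(f,f).
\end{equation}

We claim that for each $z$ with $0<\re z<1$, the quadratic form $f\mapsto G_z(f,f)$ is not identically zero. Suppose that it is, so that the bilinear form vanishes too. Take $f\ne0$ in $\mathcal F$. For $v\ge0$, the function $f_v(x)=f(e^vx)$ lies in $\mathcal F$, and $\tilde f_v(s')=e^{-vz/2}e^{\ii vt}\tilde f(s')$. The identities $G_z(f,f_v)=0$ say that the Fourier transform of the integrand of $G_z(f,f)$ vanishes on a closed half-line. This integrand is even, continuous and integrable in $t$, so it vanishes identically.

However, the integrand has only countably many real zeros. This is clear for the factors $\tilde f\zeta$. Since $p^{-s}+p^{-s'}=2p^{-z/2}\cos(t\log p)$, the factor $2^{-s}+2^{-s'}-2^{1-z}$ and each factor with $p>2$ in~\eqref{eq:H} are nonconstant analytic functions of $t$. An absolutely convergent product vanishes only where one of its factors does. This contradiction proves the claim.

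The zero set of a nonzero continuous quadratic form is closed and has empty interior, and $\zeta$ has countably many zeros. By Baire's theorem there is $f\in\mathcal F$ such that $G_z(f,f)\ne0$ at every nontrivial zero $z$ of $\zeta$. We scale $f$ so that $\max|f|<1$.

Suppose that $\Sigma_{f\otimes f}(n)=O(n^\theta)$ for integers $n$, with $\theta<\Theta$. We may assume $\theta>0$. For real $X$, the derivative of $\Sigma_{f\otimes f}(X)$ is $-\Sigma_w(X)/X$, where
\[
w(x,y)=xf'(x)f(y)+f(x)\,yf'(y).
\]
The marginals of $w$ vanish, so this derivative is bounded by Proposition~\ref{prop:cancel}. Hence $\Sigma_{f\otimes f}(X)=O(X^\theta)$ for all real $X\ge1$. The integral in~\eqref{eq:mellin} is then holomorphic in $\re z>\theta$, and~\eqref{eq:mellin} extends to this half-plane. Since $\theta<\Theta$, the half-plane contains a nontrivial zero $z$ of $\zeta$. There~\eqref{eq:mellin} gives $G_z(f,f)=0$, contrary to the choice of $f$. \qed

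\end{document}
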